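# A short proof of Shapiro's theorem on law invariant composite risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a three-stage scenario tree with $n$ equally likely branches at each nonterminal node, and a law invariant coherent risk measure at each of these nodes. Shapiro proved, for $n\ge3$, that if the composite risk measure is law invariant, then these risk measures are all the expectation or all the max-measure. We give a short proof directly from the axioms, valid for $n\ge 2$. It reduces the theorem to the equation $c(1-c)(nc-1)=0$, where $c$ is the risk of a unit loss on one branch.

*Keywords:* Time consistency, coherent risk measures, law invariance, scenario trees

## 1. Introduction

Consider a multistage decision process whose total cost $Z$ is evaluated by a risk measure $\rho:\mathcal Z\to\mathbb R$, where $\mathcal Z$ is a linear space of random variables. Following Artzner et al. [1], $\rho$ is called *coherent* if the following hold for all $Z,Z'\in\mathcal Z$.

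(A1) *Monotonicity:* $\rho(Z)\ge\rho(Z')$ whenever $Z\ge Z'$.

(A2) *Subadditivity:* $\rho(Z+Z')\le\rho(Z)+\rho(Z')$.

(A3) *Translation equivariance:* $\rho(Z+a)=\rho(Z)+a$ for $a\in\mathbb R$.

(A4) *Positive homogeneity:* $\rho(tZ)=t\rho(Z)$ for $t\ge0$.

It is called *law invariant* if $\rho(Z)$ is determined by the distribution of $Z$.

The usual way to obtain a time consistent formulation on a scenario tree is to place a risk measure at each nonterminal node and compose these backwards in time [6]. Such a composition is rarely law invariant. Kupper and Schachermayer [4] proved, on a standard filtered space with infinite horizon, that relevant, law invariant, time consistent risk measures are entropic. In the coherent case this leaves the expectation and the essential supremum. Beiglböck, Pesenti and Sylvestre [2] recently obtained this result for two periods, again on an atomless space. Cohen [3] reached a related alternative for coherent risk measures with the Fatou property, assuming time consistency for all filtrations in place of law invariance.

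Shapiro [7, Theorem 2.1] proved the corresponding statement for a finite uniform tree. His proof first shows that the risk measures at the nodes coincide as functions. It then takes a maximizer in the dual representation, orders its weights, determines them by two interchanges of matrix entries, and finishes with a continuity argument. Once the risk measures are known to coincide, one could also appeal to the more general classification of Marichal, Mathonet and Tousset [5]. They describe the monotone bisymmetric aggregation functions that commute with positive affine maps.

We prove Shapiro's theorem without duality, continuity or any classification result. The proof follows a single number, the risk of a unit loss on one branch, and evaluates only vectors that take at most two values. Its first step specializes two comparisons from the proof of [7, Lemma 2.1], moving a row and transposing, to matrices of zeros and ones. The elementary facts in Lemma 2.1 below are standard. The main step, a cyclic shift of one column in a matrix whose rows all have zero risk, is to our knowledge new.

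## 2. Main result

Let $n\ge2$. We identify a random variable on $n$ equally likely points with a vector $Y\in\mathbb R^n$, so that law invariance is invariance under permutations of the components. Write $e_1,\dots,e_n$ for the coordinate vectors, $\mathbf 1$ for their sum, and

$$\mathbb E[Y]:=\frac1n\sum_{j=1}^nY_j,\qquad \rho^{\max}(Y):=\max_{1\le j\le n}Y_j .$$

By (A3) and (A4), a coherent risk measure satisfies $\rho(a\mathbf 1)=a$ for all $a\in\mathbb R$.

A random variable on the tree with $n^2$ equally likely scenarios is an $n\times n$ matrix $Z$, with rows $Z_{1*},\dots,Z_{n*}$. Given risk measures $\rho_0,\dots,\rho_n:\mathbb R^n\to\mathbb R$, the *composite risk measure* is

$$\varrho(Z):=\rho_0\big(\rho_1(Z_{1*}),\dots,\rho_n(Z_{n*})\big).\tag{2.1}$$

We call the argument of $\rho_0$ in (2.1) the vector of *row risks*. Law invariance of $\varrho$ is invariance under permutations of the $n^2$ entries of $Z$.

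**Lemma 2.1.** *Let $\rho:\mathbb R^n\to\mathbb R$ be a law invariant coherent risk measure and $c:=\rho(e_1)$. Then $1/n\le c\le1$ and*

$$\rho(x,y,\dots,y)=cx+(1-c)y\quad\text{for } x\ge y.\tag{2.2}$$

*If $c=1$, then $\rho=\rho^{\max}$. If $c=1/n$, then $\rho=\mathbb E$.*

**Proof.** Formula (2.2) is (A3) and (A4) applied to $y\mathbf 1+(x-y)e_1$.

Let $x$ and $y$ be the largest and smallest components of $Y$. After a permutation, $(x,y,\dots,y)\le Y\le x\mathbf 1$, so $cx+(1-c)y\le\rho(Y)\le x$. Hence $c\le1$ (take $Y=e_1$), and $c=1$ forces $\rho=\rho^{\max}$.

For $Y\ge0$, subadditivity gives $\rho(Y)\le\sum_jY_j\,\rho(e_j)=nc\,\mathbb E[Y]$. Hence $c\ge1/n$ (take $Y=\mathbf 1$). If $c=1/n$, then $\rho(Y)\le\mathbb E[Y]$ for $Y\ge 0$, and so for all $Y$ by (A3). Then also $\rho(Y)\ge-\rho(-Y)\ge\mathbb E[Y]$ by (A2). □

**Theorem 2.1** (Shapiro [7], for $n\ge3$). *Let $n\ge2$ and let $\rho_0,\dots,\rho_n$ be law invariant coherent risk measures on $\mathbb R^n$. If the composite risk measure (2.1) is law invariant, then either $\rho_0=\dots=\rho_n=\mathbb E$ or $\rho_0=\dots=\rho_n=\rho^{\max}$.*

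**Proof.** Put $c_i:=\rho_i(e_1)\in[1/n,1]$. A matrix with a single 1, placed in row $i$, and zeros elsewhere has row risks $c_ie_i$ and composite risk $c_0c_i$. These matrices all have the same law, so $c_1=\dots=c_n=:c$. The matrix with ones in the first row and zeros elsewhere has row risks $e_1$, while its transpose has row risks $c\mathbf 1$. So $c_0=c$ as well.

Now put $d:=1-c\ge0$ and consider the matrices

$$Z=\begin{pmatrix} d&-c&\cdots&-c\\ 2d&-2c&\cdots&-2c\\ \vdots&\vdots&&\vdots\\ nd&-nc&\cdots&-nc\end{pmatrix},\qquad Z'=\begin{pmatrix} nd&-c&\cdots&-c\\ d&-2c&\cdots&-2c\\ \vdots&\vdots&&\vdots\\ (n-1)d&-nc&\cdots&-nc\end{pmatrix},$$

which differ by a cyclic shift of the first column. By (2.2), a row $(kd,-ic,\dots,-ic)$ with $k,i\ge1$ has risk $cd\,(k-i)$. So the row risks of $Z$ are all zero, and those of $Z'$ are $cd\,(n-1,-1,\dots,-1)$. Law invariance and (2.2) give

$$0=\varrho(Z)=\varrho(Z')=cd\,\rho_0(n-1,-1,\dots,-1)=c(1-c)(nc-1).\tag{2.3}$$

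Since $c>0$, either $c=1/n$ or $c=1$. Lemma 2.1, applied to each $\rho_i$, completes the proof. □

**Remark 1.** In the two cases of the theorem, $\varrho(Z)$ is respectively the average and the maximum of the entries of $Z$. Both are law invariant, so the converse also holds.

**Remark 2.** The proof gives an explicit witness to the failure of law invariance. Suppose all nodes carry the same law invariant coherent risk measure, other than $\mathbb E$ and $\rho^{\max}$. Then $1/n<c<1$, and the equally distributed $Z$ and $Z'$ satisfy $\varrho(Z')-\varrho(Z)=c(1-c)(nc-1)>0$.

For example, let $n=3$ and take the average of the two largest components, which is the Average Value-at-Risk $\mathsf{AVaR}_{1/3}$. Then $c=1/2$ and

$$2Z=\begin{pmatrix}1&-1&-1\\2&-2&-2\\3&-3&-3\end{pmatrix},\qquad 2Z'=\begin{pmatrix}3&-1&-1\\1&-2&-2\\2&-3&-3\end{pmatrix}.$$

The row risks are $(0,0,0)$ and $(1,-\tfrac12,-\tfrac12)$, and the composite risks are $0$ and $\tfrac14$.

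**Remark 3.** The assumption of equal probabilities cannot simply be dropped; see [7, Remark 2]. The atomless extension indicated in [7, Remark 4] is not treated here.

## 3. Concluding remarks

On the uniform tree with $n^2$ scenarios, the expectation and the max-measure are the two extreme cases of the bound $1/n\le\rho(e_1)\le1$ for law invariant coherent risk measures. Law invariance of the composition makes $\rho_i(e_1)$ the same at every node, and the identity (2.3) excludes every intermediate value. In particular, on this tree $\mathsf{AVaR}_\alpha$ is not a composition of law invariant coherent risk measures for $0<\alpha<1-n^{-2}$, the range in which it is neither the expectation nor the max-measure.
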